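# Triple smoothing: optimal rates for bandwidth selection in nonparametric regression with a trimmed criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $h_{\rm M}$, the bandwidth minimizing the mean averaged squared error of a second order kernel estimator over an interval $[c,d]\subset(0,1)$. The design is equidistant, the errors are iid with four moments, and the regression function $m$ is not linear on $[c,d]$. Beran, Feng and Heiler state the relative rate $n^{-4/9}$ for their modified double smoothing selector. We show that no selector has this rate for all $m\in C^8$, and that none is root $n$ consistent for all $m\in C^\infty$. For Hölder smoothness $s>9/4$ the minimax exponent is
$$\min\Big\{\frac{s-1}{2s+1},\ \frac{4(s-2)}{4s+1}\Big\}.$$
It is attained by a third smoothing step, applied to the indicator of $[c,d]$. For $s>4$, a data-driven triple smoothing selector attains this rate without knowing $s$, at the cost of a power of $\log\log n$ that is necessary for uniform adaptation. If $m''$ and $m'''$ vanish at $c$ and $d$ and $s>17/4$, the same selector is root $n$ consistent and asymptotically unbiased, and it is efficient for normal errors. All lower bounds are proved for normal errors.

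*Key Words:* Adaptation, bandwidth selection, double smoothing, minimax rate, nonparametric regression.

## 1 Introduction

Let
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-0.5)/n,\quad i=1,\dots,n,\tag{1.1}$$
where the errors are iid and centred, with variance $\sigma^2$. For a second order kernel $K$, the Nadaraya–Watson estimator of $m$ is
$$\hat m_h(x)=\sum_j w_{jh}(x)Y_j,\qquad w_{jh}(x)=\frac{K[(x-x_j)/h]}{\sum_l K[(x-x_l)/h]}.\tag{1.2}$$

Cross-validation and its relatives select $h$ with a relative error of order $n^{-1/10}$ (Härdle, Hall and Marron, 1988). Faster rules include the plug-in method (Gasser, Kneip and Köhler, 1991), Fourier methods (Chiu, 1991) and double smoothing, or DS (Müller, 1985; Härdle, Hall and Marron, 1992; Heiler and Feng, 1998). Our starting point is the modified DS selector $\hat h_{\rm MDS}$ of Beran, Feng and Heiler (2000), cited below as BFH.

### 1.1 Error criteria

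Fix $0<c<d<1$ and let $\sum^*$ run over the $i$ with $c<x_i<d$. As in BFH, put
$$\Delta(h)=n^{-1}\sum\nolimits_i^*\{\hat m_h(x_i)-m(x_i)\}^2,\qquad M(h)=E\Delta(h).\tag{1.3}$$
The target $h_{\rm M}$ is any minimizer of $M$ over $H_n=[h_-,h_+]$, where $n^{-1}\ll h_-\ll n^{-1/5}\ll h_+\ll1$. A selector $\hat h$ is judged by its relative error $\hat h/h_{\rm M}-1$.

Write
$$I(u)=\int_c^d(u'')^2,\qquad I=I(m),\qquad \kappa_r=\frac1{r!}\int t^rK(t)\,dt,\qquad C_K=(d-c)\int K^2 .$$
To first order, $h_{\rm M}$ equals $h_{\rm A}(\sigma^2,I)=c_0n^{-1/5}$, where
$$h_{\rm A}(v,\theta)=\{C_Kv/(4\kappa_2^2\theta n)\}^{1/5}.$$

### 1.2 Motivation

Theorem 2 of BFH concerns functions with eight continuous derivatives. It gives $\hat h_{\rm MDS}$ a relative bias of order $n^{-4/9}$, normal fluctuations of order $n^{-1/2}$, and, for symmetric errors, a negative asymptotic covariance with the minimizer $h_{\rm ASE}$ of $\Delta$.

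The fastest rate stated for DS rules is $n^{-1/2}$; see Härdle et al. (1992), Heiler and Feng (1998) and Theorem 1 of BFH. In density estimation on the line this rate is optimal (Hall and Marron, 1991), and the best constant is known (Fan and Marron, 1992). Root $n$ estimators of integrated squared derivatives are given by Bickel and Ritov (1988) and, for weighted integrals in regression, by Huang and Fan (1999). Cheng (1997) constructs estimators for densities with a boundary.

The criterion (1.3) behaves differently, because it is cut off sharply. Integration by parts gives
$$I(m+u)-I(m)=2\big[m''u'-m'''u\big]_c^d+2\int_c^dm^{(4)}u+I(u).\tag{1.4}$$
So $h_{\rm M}$ depends on the slope and the value of $m$ at two single points, and these cannot be estimated at the rate $n^{-1/2}$. The bracket in (1.4) is absent from equation (A.6) in the proof of BFH. The effect does not come from the boundary of the design, since data are available on both sides of $c$ and $d$.

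### 1.3 Summary and organization

We correct Theorem 2 of BFH and sharpen it to the following optimal rates, where $s$ is the Hölder smoothness of $m$.

| Condition at $c$ and $d$ | Smoothness | Optimal relative rate |
|---|---|---|
| none | $9/4<s\le s_0$ | $n^{-4(s-2)/(4s+1)}$ |
| none | $s\ge s_0=(9+\sqrt{193})/8\approx2.86$ | $n^{-(s-1)/(2s+1)}$ |
| $m''=0$ | $s>4$ | $n^{-s/(2s+1)}$ |
| $m''=m'''=0$ | $s>17/4$ | $n^{-1/2}$, with the best constant for normal errors |

The last row is the case in which the bracket in (1.4) vanishes. There we improve $n^{-4/9}$ to $n^{-1/2}$, with fewer derivatives and a smaller variance. Without conditions at $c$ and $d$, our rate is faster than $n^{-4/9}$ for $s>13$. For $s<13$ it is slower, and no selector can do better. To our knowledge, the second and third rows are new.

Section 2 defines the selectors and section 3 states the results. Section 4 contains some remarks, and the proofs are in the appendix.

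## 2 The proposals

### 2.1 The pilot estimates

Let $L$ be a real, even Schwartz function whose Fourier transform $\int L(t)e^{-i\xi t}dt$ is 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. Then $\int L=1$ and all other moments of $L$ vanish. Write $L_g=g^{-1}L(\cdot/g)$. Let $\psi\in C^\infty$ be supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on a neighbourhood of $[c,d]$. The pilot estimate is
$$\tilde m(x)=n^{-1}\sum_i\psi(x_i)Y_iL_g(x-x_i),\qquad g=A_1n^{-1/9}\log n,\tag{2.1}$$
with any constant $A_1>0$. A sharp frequency cut-off in the pilot goes back to Chiu (1991).

To estimate $\sigma^2$, split the indices into $q=\lfloor\sqrt n\rfloor$ consecutive blocks whose lengths differ by at most one. Let $\Pi$ replace each coordinate by its block mean, and put $\hat\sigma^2=\|Y-\Pi Y\|^2/(n-q)$.

### 2.2 The triple smoothing criterion

For a function $u$ define
$$B(h;u)=n^{-1}\sum\nolimits_i^*\Big\{\sum\nolimits_jw_{jh}(x_i)u(x_j)-u(x_i)\Big\}^2 .$$
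With our pilot estimates, the criterion of BFH is $\hat\sigma^2C_K/(nh)+B(h;\tilde m)$. Its second term is approximately $\kappa_2^2h^4I(\tilde m)$.

We replace $I(\tilde m)$ by an estimate in which the indicator of $(c,d)$ is smoothed with a third bandwidth $b$. Put $\chi_b=L_b*1_{(c,d)}$ and
$$\hat I_b=\int_{\mathbb R}\chi_b(\tilde m'')^2-\hat\sigma^2t_b,\qquad t_b=n^{-2}\sum_i\psi(x_i)^2\int_{\mathbb R}\chi_b(x)L_g''(x-x_i)^2dx .\tag{2.2}$$
The term $\hat\sigma^2t_b$ is the usual correction for the diagonal of a quadratic form. Smoothing an indicator with a higher order kernel is familiar from Horowitz (1992). The selector $\hat h_b$ is any minimizer over $H_n$ of
$$\hat M_b(h)=\frac{\hat\sigma^2C_K}{nh}+B(h;\tilde m)+\kappa_2^2h^4\{\hat I_b-I(\tilde m)\}.\tag{2.3}$$

### 2.3 The main proposal

Define
$$\Lambda_0=L',\qquad \Lambda_1(t)=2L(t)+tL'(t),\qquad \Gamma=\max_k\|\Lambda_k\|_2,\qquad \ell_n=\log\log n,$$
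$$a_k=|m^{(k+2)}(c)|+|m^{(k+2)}(d)|,\qquad k=0,1 .$$
Let $\hat a_k$ be $a_k$ with $\tilde m$ in place of $m$. We choose $b$ by the method of Lepski (1990), with a threshold that reacts to the size of $a_0$ and $a_1$.

1. Let $\mathcal G$ consist of the numbers $4g2^j$, $j\ge0$, not exceeding $b_0=A_2(\log n)^{-2}$, for any constant $A_2>0$. If there is none, let $\mathcal G=\{4g\}$.
2. Put $\hat\tau(b)=(\ell_n/n)^{1/2}\{10\,\Gamma\hat\sigma(\hat a_0b^{-3/2}+\hat a_1b^{-1/2})+(\log n)^{-1/2}\}$.
3. Let $\hat b$ be the largest $b\in\mathcal G$ such that $|\hat I_b-\hat I_{b'}|\le\hat\tau(b')$ for all $b'\in\mathcal G$ with $b'\le b$.
4. Set $\hat h_{\rm TS}=\hat h_{\hat b}$.

## 3 Asymptotic results

With $l=\lceil s\rceil-1$, let $\|m\|_s$ be $\sum_{j\le l}\|m^{(j)}\|_\infty$ plus the Hölder constant of order $s-l$ of $m^{(l)}$ on $[0,1]$. Define
$$\mathcal M_0(s,R)=\{m:\ \|m\|_s\le R,\ I(m)\ge1/R\}.$$
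For $s>4$, let $\mathcal M_1(s,R)$ be its subset with $a_0=0$, and $\mathcal M_2(s,R)$ its subset with $a_0=a_1=0$. We use three assumptions.

**A1.** $K$ is symmetric, continuous on $\mathbb R$, zero outside $(-1,1)$ and twice continuously differentiable on $[-1,1]$. Moreover $\int K=1$ and $\kappa_2>0$.

**A2.** $m\in\mathcal M_0(s,R)$.

**A3.** $\sigma^2\ge1/R$ and $E\epsilon_1^4\le R$.

The remainders in (3.1) and (3.3) below are uniform over A2, A3 and $s$ in compact subsets of $(4,\infty)$. Put
$$\rho_k(s)=\frac{s-1+k}{2s+1},\qquad Z_n=\frac1{5n}\sum_i\Big(\frac{\epsilon_i^2}{\sigma^2}-1\Big)-\frac2{5In}\sum\nolimits_i^*m^{(4)}(x_i)\epsilon_i .$$
The noise arising at $c$ and $d$ is $E_b=n^{-1}\sum_ie_b(x_i)\epsilon_i$, where
$$e_b(x)=\sum_{k=0}^1b^{k-2}\Big\{m^{(k+2)}(c)\Lambda_k\Big(\frac{x-c}b\Big)-m^{(k+2)}(d)\Lambda_k\Big(\frac{x-d}b\Big)\Big\}.$$

### 3.1 Results on $\hat h_b$

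**Theorem 1.** *Assume A1–A3 with $s>4$. Let $b$ be nonrandom with $4g\le b\le n^{-1/(2s+1)}$.*

*i) We have*
$$\frac{\hat h_b}{h_{\rm M}}-1=Z_n-\frac{2E_b}{5I}+O_p\{b^{s-1}(a_0+a_1b)+g^{2s-4}\}+o_p(n^{-1/2}).\tag{3.1}$$
*For $b=n^{-1/(2s+1)}$ and $k=0,1$, this is $O_p(n^{-\rho_k(s)})$ uniformly on $\mathcal M_k(s,R)$.*

*ii) Fix $m\in\mathcal M_k(s,R)$ and the error distribution. If $k\le1$, $a_k>0$ and $nb^{2s+1}\to0$, then $(nb^{3-2k})^{1/2}(\hat h_b/h_{\rm M}-1)\to N(0,\omega_k^2)$ in distribution, where*
$$\omega_k^2=\frac{4\sigma^2}{25I^2}\{m^{(k+2)}(c)^2+m^{(k+2)}(d)^2\}\int\Lambda_k^2 .$$
*If $k=2$ and $s>17/4$, then $n^{1/2}(\hat h_b/h_{\rm M}-1)\to N(0,\omega_2^2)$, where*
$$\omega_2^2=\frac1{25}\Big\{\frac{E\epsilon_1^4}{\sigma^4}-1+\frac{4\sigma^2}{I^2}\int_c^d(m^{(4)})^2\Big\}.\tag{3.2}$$

*iii) In the setting of ii), assume also $K\in C^2(\mathbb R)$. Let $h_{\rm ASE}$ minimize $\Delta$ over $[C_1n^{-1/5},C_2n^{-1/5}]$, where $0<C_1<c_0<C_2$. Then $n^{1/10}(h_{\rm ASE}/h_{\rm M}-1)=U_n+o_p(1)$, with $U_n$ given in (A.8). For $k\le1$, the covariance of $U_n$ with the leading term $-2(nb^{3-2k})^{1/2}E_b/(5I)$ tends to zero. For $k=2$,*
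$$\operatorname{cov}(n^{1/2}Z_n,U_n)\to-\frac1{25\kappa_2c_0^2I}\Big\{\frac{E\epsilon_1^3}{\sigma^2}\int_c^dm''+\frac{2\sigma^2}I\int_c^d(m''')^2\Big\}.$$

**Remark 1.** Compared with (3.6) of BFH, the variance (3.2) has 2 in place of $35/9$ and lacks their term in $\gamma_2$. For symmetric errors, the negative covariance with $h_{\rm ASE}$ survives in the limit when $k=2$, and it disappears in the other two cases.

### 3.2 Results on $\hat h_{\rm TS}$

**Theorem 2.** *Assume A1–A3 with $s>4$. Then*
$$\frac{\hat h_{\rm TS}}{h_{\rm M}}-1=Z_n+O_p\Big\{a_0\Big(\frac{\ell_n}n\Big)^{\rho_0(s)}+a_1\Big(\frac{\ell_n}n\Big)^{\rho_1(s)}+g^{2s-4}\Big\}+o_p(n^{-1/2}).\tag{3.3}$$
*Hence the relative error is $O_p\{(\ell_n/n)^{\rho_k(s)}\}$ uniformly on $\mathcal M_k(s,R)$, $k=0,1$. For $m\in\mathcal M_2(s,R)$ with $s>17/4$, we have $n^{1/2}(\hat h_{\rm TS}/h_{\rm M}-1)\to N(0,\omega_2^2)$.*

The selector uses none of $s$, $R$ and $k$. If $m\in C^\infty$ and $I>0$, its relative error is $O_p(n^{-1/2+\delta})$ for every $\delta>0$.

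### 3.3 Lower bounds

In this subsection A1 holds, the errors are normal, and $\hat h$ is an arbitrary sequence of selectors. Call $m_0$ *inner* if $\|m_0\|_s<R$ and $I(m_0)>1/R$.

**Theorem 3.** *Let $s>4$, $k\in\{0,1\}$ and $\delta_0>0$. In i) and ii), $\sigma$ may be known.*

*i) Let $m_0\in\mathcal M_k(s,R)$ be inner with $a_k(m_0)>0$. There is $\gamma>0$, not depending on $\hat h$, such that*
$$\liminf_n\ \sup_{m\in\mathcal M_k(s,R),\ \|m-m_0\|_s\le\delta_0}P_m\{|\hat h/h_{\rm M}-1|>\gamma n^{-\rho_k(s)}\}\ge2/5 .$$

*ii) Let $4<s_1<s_2$ and let $R$ be large enough. There is $\gamma>0$, not depending on $\hat h$, such that*
$$\liminf_n\ \sup_{s_1\le s\le s_2}\ \sup_{m\in\mathcal M_k(s,R)}P_m\{|\hat h/h_{\rm M}-1|>\gamma(\ell_n/n)^{\rho_k(s)}\}\ge1/2 .$$

*iii) Let $m_0\in\mathcal M_2(s,R)$ be inner and $\sigma_0>0$. With the supremum taken over $m\in\mathcal M_2(s,R)$ and $\sigma$ satisfying $\|m-m_0\|_s+|\sigma-\sigma_0|\le\delta_0$,*
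$$\lim_{A\to\infty}\liminf_n\ \sup E\min\{n(\hat h/h_{\rm M}-1)^2,A\}\ge\omega_2^2(m_0,\sigma_0).$$

The theorem of BFH is stated for a fixed $m$, so a minimax bound alone does not contradict it. The next result does.

**Corollary 1.** *Let $p\ge5$ be an integer or $p=\infty$, and let $r_n\ge n^{-1/2}$. Suppose $r_n=o(n^{-\rho_0(p)})$ if $p<\infty$, and $r_n=o(n^{-\rho})$ for all $\rho<1/2$ if $p=\infty$. Then the set of $m$ with $I(m)>0$ and $\hat h/h_{\rm M}-1=O_p(r_n)$ is meagre in $C^p[0,1]$.*

**Remark 2.** Since $\rho_0(8)=7/17<4/9$, the conclusion of Theorem 2 i) of BFH fails for a residual, hence dense, set of functions in $C^8[0,1]$. Taking $p=\infty$ shows that no root $n$ theorem for the criterion (1.3) can hold under smoothness assumptions alone. Results for smooth weight functions or periodic models are not affected.

### 3.4 Less smooth regression functions

**Theorem 4.** *Assume A1–A3 with $9/4<s\le4$, and put $\rho^*=\min\{\rho_0(s),\,4(s-2)/(4s+1)\}$. Compute $\hat I_b$ with $g=n^{-2/(4s+1)}$ and $b=n^{-1/(2s+1)}$. Then, uniformly over A2 and A3,*
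$$h_{\rm A}(\hat\sigma^2,\hat I_b)/h_{\rm M}-1=O_p(n^{-\rho^*}).$$
*For normal errors and $R$ large enough, there is $\gamma>0$ such that every selector satisfies*
$$\liminf_n\sup_{m\in\mathcal M_0(s,R)}P_m\{|\hat h/h_{\rm M}-1|>\gamma n^{-\rho^*}\}\ge2/5 .$$

The second exponent in $\rho^*$ is that of Bickel and Ritov (1988). The two exponents are equal at $s=s_0$.

## 4 Concluding remarks

For the criterion (1.3) and $s>s_0$, the accuracy of bandwidth selection is in general decided at the points $c$ and $d$. The interior calls for a pilot bandwidth near $n^{-1/9}$ when $s>4$, but these two points need a bandwidth of their own, of order $n^{-1/(2s+1)}$. Triple smoothing supplies both.

Our results are asymptotic, and we make no claim about moderate sample sizes, where the choice of $A_1$ and $A_2$ will matter. We have not treated $s\le9/4$, adaptation for $s\le4$, or exact minimax constants in the cases slower than root $n$.

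## Appendix: Proofs of the results

Throughout, $n$ is large, $C$ denotes uniform constants, and a dot denotes $h\,\partial/\partial h$. Until the proof of Theorem 4 we assume $s>4$. Two elementary facts are used repeatedly:

- A Riemann sum of mesh $1/n$ differs from the integral by at most $1/n$ times the total variation of the integrand.
- For symmetric $(q_{ij})$, $\operatorname{var}(\sum q_{ij}\epsilon_i\epsilon_j)\le2E\epsilon_1^4\sum q_{ij}^2$.

Define
$$J(u)=\int_c^du''u^{(4)}=[u''u''']_c^d-\int_c^d(u''')^2,\qquad h^*(v,\theta,J)=h_{\rm A}\exp\Big\{-\frac{3\kappa_4Jh_{\rm A}^2}{5\kappa_2\theta}\Big\},$$
where $h_{\rm A}=h_{\rm A}(v,\theta)$. The first lemma is a regression version, with remainder, of the two-term formula of Hall et al. (1991).

**Lemma 1.** *Let $u,m\in C^4[0,1]$ with $\|u\|_4,\|m\|_4\le C$, and let $v,\theta,\sigma^2,I\in[1/C,C]$. Every minimizer over $H_n$ of*
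$$F(h)=vC_K/(nh)+B(h;u)+\kappa_2^2h^4\{\theta-I(u)\}$$
*equals $h^*(v,\theta,J(u))\{1+O(n^{-3/5})\}$. Also $h_{\rm M}=h^*(\sigma^2,I,J(m))\{1+O(n^{-3/5})\}$.*

**Proof.** Put $N=nh$. For $x_i\in(c,d)$, the weight of $Y_{i+j}$ is $w_j=K(j/N)/\sum_lK(l/N)$. It is continuous in $h$, and differentiable when $N$ is not an integer. Let $K_1(t)=-(tK(t))'$, so that $\int t^rK_1=r\int t^rK$. For $|j|\le N$, Riemann sums give
$$w_j=N^{-1}\{K(j/N)+O(N^{-1})\},\qquad \dot w_j=N^{-1}\{K_1(j/N)+O(N^{-1})\}.$$
Since $2\int KK_1=-\int K^2$, the variance part $V$ of $M$ satisfies
$$\dot V=-\sigma^2C_KN^{-1}\{1+O(N^{-1})\}.\tag{A.1}$$

Write $u(x+t)+u(x-t)-2u(x)=t^2u''(x)+G(x,t)$, where
$$G(x,t)=\frac16\int_{-|t|}^{|t|}(|t|-|y|)^3u^{(4)}(x+y)\,dy .$$
One integration by parts gives $\int_c^du''(x)u^{(4)}(x+y)dx=J(u)+O(|y|)$. Hence $\int_c^du''G(\cdot,t)=t^4J(u)/12+O(|t|^5)$.

The bias function is $\beta(x)=\sum_jw_j\{u(x+j/n)-u(x)\}$. By symmetry, $\beta=\alpha u''+r$, with $\alpha=\frac12\sum w_j(j/n)^2$ and $r=\frac12\sum w_jG(\cdot,j/n)$. We obtain $r,\dot r=O(h^4)$ and
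$$\alpha=h^2\{\kappa_2+O(N^{-1})\},\qquad \dot\alpha=h^2\{2\kappa_2+O(N^{-1})\},$$
$$\int_c^du''r=h^4\{\kappa_4J(u)+O(h+N^{-1})\},\qquad \int_c^du''\dot r=h^4\{4\kappa_4J(u)+O(h+N^{-1})\}.$$
The functions $\beta$, $\dot\beta$ and their $x$-derivatives are $O(h^2)$. So $\dot B=2\int_c^d\beta\dot\beta+O(h^4/n)$, that is,
$$\dot B(h;u)=4\kappa_2^2h^4\{I(u)+3(\kappa_4/\kappa_2)J(u)h^2+O(h^3+N^{-1})\}.\tag{A.2}$$

It follows that $\dot F$ has the sign of
$$5\log(h/h_{\rm A})+3\kappa_4J(u)h^2/(\kappa_2\theta)+O(h^3+N^{-1}).$$
This is negative for $h<h_{\rm A}/2$ and positive for $h>2h_{\rm A}$. In between, it has the sign of $\log(h/h_{\rm A})$ unless that logarithm is $O(n^{-2/5})$. For the remaining $h$ it equals $5\log(h/h^*)+O(n^{-3/5})$. This proves the first claim. By (A.1), the same argument applies to $M$. ∎

Let $\mu=\psi m$, extended by zero to $\mathbb R$. Write $\tilde m=\bar m+\eta$ with $\bar m=E\tilde m$. Uniformly on $\mathbb R$, for $\nu\le4$,
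$$\bar m^{(\nu)}=L_g*\mu^{(\nu)}+O(n^{-1}g^{-\nu-1}),\qquad L_g*\mu^{(\nu)}=\mu^{(\nu)}+O(g^{s-\nu}).\tag{A.3}$$
The event $\Omega_n=\{\max_i|\epsilon_i|\le n^{1/3}\}$ has probability at least $1-Rn^{-1/3}$.

**Lemma 2.** *a) Suppose $n^{-1}\sum v_i^2\le A^2$ and $\max|v_i|\le CAg^{-1/2}$. Then, uniformly for $1\le t\le\log n$,*
$$P\Big\{\Big|n^{-1}\sum v_i\epsilon_i\Big|>t\sigma An^{-1/2},\ \Omega_n\Big\}\le2\exp\{-(1-o(1))t^2/2\}.$$

*b) $\sup_{[0,1]}|\tilde m^{(\nu)}-\mu^{(\nu)}|=o_p(g^{4-\nu})$ for $\nu\le4$.*

*c) $\hat\sigma^2=n^{-1}\sum\epsilon_i^2+O_p(n^{-3/4})$.*

**Proof.** a) Truncate the errors at $n^{1/3}$. This changes their mean by at most $R/n$, and the mean of the normalized sum $\sum v_i\epsilon_i/(A\sqrt n)$ by at most $Rn^{-1/2}$. The centred summands are bounded by $Cn^{1/3}(ng)^{-1/2}\le Cn^{-1/9}$, and their variances sum to at most $\sigma^2$. Bernstein's inequality gives the claim.

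b) Apply a) to $\eta^{(\nu)}(x)$ on a grid of mesh $1/n$, with $A=Cg^{-\nu-1/2}$ and $t=3\sqrt{\log n}$. On $\Omega_n$, the oscillation between grid points is $O(n^{-2/3}g^{-\nu-1})$. Thus
$$\sup_{[0,1]}|\eta^{(\nu)}|=O_p\{g^{4-\nu}(\log n)^{1/2}(ng^9)^{-1/2}\}=o_p(g^{4-\nu}).$$
Now use (A.3).

c) For the vector $\mathbf m=(m(x_i))$ we have $\|\mathbf m-\Pi\mathbf m\|^2=O(1)$, so the cross term with $\epsilon$ is $O_p(1)$. The form $\epsilon^\top\Pi\epsilon$ has mean $q\sigma^2$ and variance $O(q)$. The claim follows. ∎

By b), $\|\tilde m\|_4\le C$ with probability tending to one, and $J(\tilde m)-J(m)=o_p(g)$. Note that $n^{-2/5}g=o(n^{-1/2})$. So Lemma 1, applied to (2.3), shows that any possibly random $b$ with $\hat I_b-I=O_p(n^{-3/10})$ satisfies
$$\frac{\hat h_b}{h_{\rm M}}-1=\frac1{5n}\sum_i\Big(\frac{\epsilon_i^2}{\sigma^2}-1\Big)-\frac{\hat I_b-I}{5I}+o_p(n^{-1/2}).\tag{A.4}$$

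The next lemma is the main step. Put $S_n=n^{-1}\sum^*m^{(4)}(x_i)\epsilon_i$.

**Lemma 3.** *Let $b$ range over $\mathcal G$, or be a single nonrandom point of $[4g,b_0]$. Then*
$$\hat I_b-I=T_0+T_b+2S_n+2E_b+Q_b .$$
*Here $T_0=O(g^{2s-4})$ is nonrandom and free of $b$, and*
$$|T_b|\le Cb^{s-1}(a_0+a_1b+b^2),\qquad \max_b|Q_b|=O_p(n^{-1/2}/\log n).$$

**Proof.** Put $f=\mu''$ and $f_1=L_{4g}*f$. Since $b\ge4g$, the Fourier transforms of $\chi_b$ and $f_1$ are supported in $|\xi|\le1/(2g)$. Hence that of $\chi_bf_1$ is supported in $|\xi|\le1/g$. Also
$$\chi_b-1_{(c,d)}=\Phi\Big(\frac{\cdot-c}b\Big)-\Phi\Big(\frac{\cdot-d}b\Big)\ \text{ a.e.},\qquad \Phi(t)=\int_{-\infty}^tL-1_{\{t>0\}}.$$
The function $\Phi$ decreases rapidly, and $\int t^j\Phi=-(j+1)^{-1}\int t^{j+1}L=0$ for all $j\ge0$. We treat the three terms of $\int\chi_b(\bar m''+\eta'')^2$ in turn.

*The deterministic term.* Put $r=f-L_g*f$. Its Fourier transform vanishes on $|\xi|\le1/g$, so $\int\chi_bf_1r=0$. With (A.3) this gives
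$$\int\chi_b(\bar m'')^2=\int\chi_bf^2+\int\chi_b\{r^2-2(f-f_1)r\}+O(n^{-1}g^{-3}).\tag{A.5}$$
The function in braces is $O(g^{2s-4})$. Let $T_0$ be its integral over $(c,d)$. The second integral in (A.5) differs from $T_0$ by $O(bg^{2s-4})=O(b^{s+1})$. The last term is $O(n^{-2/3})$ and goes into $Q_b$.

For $z\in\{c,d\}$, let $P$ be the Taylor polynomial of $f$ at $z$ of degree $\lceil s\rceil-3$. With $y=|x-z|$ we have $|f-P|\le Cy^{s-2}$ and $|f|\le a_0+a_1y+Cy^2$. Hence
$$|f^2-P^2|\le Cy^{s-2}(a_0+a_1y+y^2+y^{s-2}).$$
Since $\Phi$ annihilates the polynomial $P^2$,
$$\Big|\int\chi_bf^2-I\Big|\le Cb^{s-1}(a_0+a_1b+b^2).$$

*The linear term.* It equals $2n^{-1}\sum\psi(x_i)W_b(x_i)\epsilon_i$, where $W_b=L_g''*(\chi_b\bar m'')$. We have $\bar m''=f_1+O(g^{s-2}+n^{-1}g^{-3})$ and $L_g*(\chi_bf_1)=\chi_bf_1$. Therefore, uniformly on $\mathbb R$,
$$W_b=(\chi_bf_1)''+O(g^{s-4}+n^{-1}g^{-5}).\tag{A.6}$$
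Since $(f-f_1)^{(\nu)}=O(g^{s-2-\nu})$ and $\chi_b^{(\nu)}=O(g^{-\nu})$ for $\nu\le2$, we may replace $f_1$ by $f$ in (A.6).

Now $(\chi_bf)''=\chi_b''f+2\chi_b'f'+\chi_bf''$ and $\chi_b'=L_b(\cdot-c)-L_b(\cdot-d)$. Expand $f$ to first order and $f'$ to order zero at $c$ and $d$. Using the rapid decrease of $L$, $L'$ and $\Phi$, and that $\psi=1$ near $[c,d]$, we get
$$\big|\psi(\chi_bf)''-1_{(c,d)}m^{(4)}-e_b\big|(x)\le C\sum_{z\in\{c,d\}}(1+|x-z|/b)^{-2}.$$
So the linear term is $2S_n+2E_b$ plus a centred variable with variance at most $Cn^{-1}(b+g^{2s-8}+n^{-8/9})$. The grid is geometric and has at most $\log n$ points. These variances therefore sum to $O(n^{-1}(\log n)^{-2})$, which bounds the expected squared maximum.

*The quadratic term.* It equals $\sum q_{ij}\epsilon_i\epsilon_j$, with $\sum q_{ii}=t_b$ and
$$|q_{ij}|\le Cn^{-2}g^{-5}\,(|L''|*|L''|)\big((x_i-x_j)/g\big).$$
Its mean is $\sigma^2t_b=O(n^{-1}g^{-5})$, and its variance is $O(n^{-2}g^{-9})=O(n^{-1}(\log n)^{-9})$. Summing over the grid shows that the maximum of the centred terms is $O_p(n^{-1/2}(\log n)^{-4})$. Finally, $(\hat\sigma^2-\sigma^2)t_b=O_p(n^{-1/2-4/9})$ uniformly in $b$. ∎

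Put $v(b)=a_0b^{-3/2}+a_1b^{-1/2}$. Minkowski's inequality and Riemann sums give, uniformly for $4g\le b\le b_0$,
$$\Big\{n^{-1}\sum e_b(x_i)^2\Big\}^{1/2}\le(1+o(1))\Gamma v(b),\qquad \|e_b\|_\infty\le Cv(b)b^{-1/2}.\tag{A.7}$$

**Proof of Theorem 1.** i) Lemma 3 and (A.7) give $\hat I_b-I=O_p(n^{-1/3})$. Insert Lemma 3 into (A.4) and note that $b^{s+1}=o(n^{-1/2})$. This gives (3.1). The rates follow from (A.7) and from $g^{2s-4}=o(n^{-\rho_1(s)})$, which holds because
$$\frac{2(s-2)}9-\frac s{2s+1}=\frac{(4s+1)(s-4)}{9(2s+1)}>0 .$$

ii) Let $k\le1$. After multiplication by $(nb^{3-2k})^{1/2}$, all terms of (3.1) except $-2E_b/(5I)$ are $o_p(1)$. The variance of this term, so normalized, tends to $\omega_k^2$. Its weights are $O((nb)^{-1/2})$, so Lindeberg's theorem applies.

For $k=2$ we have $E_b=0$, and $g^{2s-4}=o(n^{-1/2})$ when $s>17/4$. Lindeberg's theorem applies to $n^{1/2}Z_n$. The third moment does not enter the limiting variance, because $\int_c^dm^{(4)}=0$.

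iii) We use the linearization of Härdle et al. (1988). With $w_j$ and $\beta$ as in Lemma 1 for $u=m$,
$$D=\Delta-M=n^{-1}\sum_jp_j\epsilon_j+\sum_{j,l}q_{jl}(\epsilon_j\epsilon_l-\sigma^21_{\{j=l\}}),$$
where now $p_j=2\sum_i^*\beta(x_i)w_{j-i}$ and $q_{jl}=n^{-1}\sum_i^*w_{j-i}w_{l-i}$.

Since $K\in C^2(\mathbb R)$, the quantities $p_j,\dot p_j,\ddot p_j$ are $O(h^2)$. Likewise $q_{jl},\dot q_{jl},\ddot q_{jl}$ are $O(n^{-2}h^{-1})$, and they vanish for $|j-l|>2nh$. Thus $E\dot D^2+E\ddot D^2=O(n^{-9/5})$ on the given range. Integrating in $\log h$ and using the Cauchy–Schwarz inequality, we get, uniformly in $h$,
$$\dot D(h)=O_p(n^{-9/10}),\qquad |\dot D(h)-\dot D(h_{\rm M})|\le|\log(h/h_{\rm M})|^{1/2}O_p(n^{-9/10}).$$
By (A.1) and (A.2), $\dot M(h)=4\kappa_2^2Ih^4\{1-(h_{\rm M}/h)^5+O(n^{-2/5})\}$. So $h_{\rm ASE}$ is an interior point with probability tending to one, its relative error is $O_p(n^{-1/10})$, and
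$$h_{\rm ASE}/h_{\rm M}-1=-\dot D(h_{\rm M})/(20\kappa_2^2Ih_{\rm M}^4)+o_p(n^{-1/10}).$$

The diagonal part of the quadratic form in $\dot D$ is $O_p(n^{-13/10})$. Since $\sum w_j=1$ and $\sum\dot w_j=0$, we have $\dot p_j=4\kappa_2h^2m''(x_j)1_{(c,d)}(x_j)+o(h^2)$, except for the $O(nh)$ points within $h$ of $c$ or $d$. These contribute $O_p(h^{5/2}n^{-1/2})$. Hence the expansion in iii) holds with
$$U_n=-\frac{n^{-1/2}}{5\kappa_2c_0^2I}\sum\nolimits_i^*m''(x_i)\epsilon_i-\frac{n^{9/10}}{20\kappa_2^2c_0^4I}\sum_{j\ne l}\dot q_{jl}(h_{\rm M})\epsilon_j\epsilon_l .\tag{A.8}$$

The second sum is uncorrelated with every $\epsilon_i$ and $\epsilon_i^2$. For $k\le1$, the covariance in question is therefore $O(b^{3/2-k}n^{-1}\sum|e_b(x_i)|)=O(b^{1/2})$. For $k=2$, the stated limit follows from $\int_c^dm''m^{(4)}=-\int_c^d(m''')^2$. ∎

**Proof of Theorem 2.** Let $\tau(b)$ be $\hat\tau(b)$ with the true $\sigma,a_0,a_1$. It is nonincreasing in $b$. By Lemma 2 b), estimating $a_0$ and $a_1$ changes $v(b)$ by $o_p(b^{1/2})=o_p(1/\log n)$. Hence $\max_{\mathcal G}|\hat\tau/\tau-1|=o_p(1)$.

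Apply Lemma 2 a) with (A.7) and $t=2\ell_n^{1/2}$, and sum over the at most $\log n$ grid points. With probability tending to one,
$$2|E_b|\le0.41\,\tau(b)\quad\text{for all }b\in\mathcal G .$$
By Lemma 3, $\max_{\mathcal G}|Q_b|/\tau(b)=o_p(1)$ and $|T_b|\le Cb^{s+1/2}\{v(b)+b^{1/2}\}$.

Let $b_*$ be the largest grid point with $b^{s+1/2}\le\delta(\ell_n/n)^{1/2}$. Then $b_*\asymp(\ell_n/n)^{1/(2s+1)}$. For a small constant $\delta$, we have $|T_b|\le0.04\,\tau(b)$ for all $b\le b_*$.

The terms $T_0$ and $S_n$ cancel in differences. So, with probability tending to one,
$$|\hat I_{b_*}-\hat I_{b'}|\le0.95\,\tau(b')\le\hat\tau(b')\quad\text{for all }b'\le b_*\text{ in }\mathcal G .$$
On this event $\hat b\ge b_*$, and so $|\hat I_{\hat b}-\hat I_{b_*}|\le\hat\tau(b_*)$. Consequently
$$\hat I_{\hat b}-I=2S_n+O_p\{\tau(b_*)+g^{2s-4}\}.$$
Finally,
$$\tau(b_*)\le C\{a_0(\ell_n/n)^{\rho_0(s)}+a_1(\ell_n/n)^{\rho_1(s)}\}+o(n^{-1/2}),$$
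and (A.4) gives (3.3). The remaining claims follow as in Theorem 1. ∎

**Proof of Theorem 3.** In i) and ii) we may assume, by symmetry, that $m_0^{(k+2)}(d)\ne0$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi(t)=t^{1-k}$ near zero, and put
$$u(x)=\delta b^s\phi((x-d)/b),\qquad n^{-1}\le b^{2s+1}\le\ell_n/n .$$
Then $\|u\|_s\le C\delta$, and $u''$ and $u'''$ vanish at $c$ and $d$. So $m_0+u\in\mathcal M_k(s,R)$ for small $\delta$. Also $\sum u(x_i)^2\le C\delta^2nb^{2s+1}$. By (1.4),
$$I(m_0+u)-I(m_0)=2(-1)^k\delta\,m_0^{(k+2)}(d)\,b^{s-1+k}+O(b^{s+1}).$$
Further, $J(m_0+u)-J(m_0)=O(b^{s-3})$ and $n^{-2/5}b^{s-3}=o(n^{-1/2})$. Write $h^*(m)=h^*(\sigma^2,I(m),J(m))$. For some $\gamma_0>0$ depending on $\delta$ and $m_0$, it follows that
$$|\log h^*(m_0+u)-\log h^*(m_0)|\ge\gamma_0b^{s-1+k}.\tag{A.9}$$
By Lemma 1, the same holds for $h_{\rm M}$ with a smaller $\gamma_0$.

i) Take $b=n^{-1/(2s+1)}$. The total variation distance between the two laws is at most $\{\sum u(x_i)^2\}^{1/2}/(2\sigma)$, which is at most $1/5$ for small $\delta$. For $\gamma=\gamma_0/3$, the events $\{|\hat h/h_{\rm M}-1|\le\gamma n^{-\rho_k(s)}\}$ belonging to $m_0$ and $m_0+u$ are disjoint. So at least one of them fails, under its own law, with probability at least $2/5$.

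ii) We mix over scales, as Spokoiny (1996) does for testing. Let $m_0$ be a polynomial with $m_0''=\{(x-c)(x-d)\}^k$. Put $b(s)=(\ell_n/n)^{1/(2s+1)}$. Choose $t_1,\dots,t_N\in[s_1,s_2]$ such that
$$b_j:=b(t_j)=b(s_1)(\log n)^{j-1},\qquad N\ge C^{-1}\log n/\ell_n .$$
Let $u_j$ be the perturbation with parameters $(t_j,b_j)$. For $j\le l$,
$$\Big|\sum_iu_j(x_i)u_l(x_i)\Big|\le C\delta^2nb_j^{t_j+1}b_l^{t_l}=C\delta^2\ell_n(b_j/b_l)^{1/2}.$$
For $j<l$ this tends to zero uniformly. Let $\bar P$ be the average of the laws $P_{m_0+u_j}$. For small $\delta$,
$$\int\Big(\frac{d\bar P}{dP_{m_0}}\Big)^2dP_{m_0}=N^{-2}\sum_{j,l}\exp\Big\{\sigma^{-2}\sum_iu_j(x_i)u_l(x_i)\Big\}\le1+o(1)+N^{-1}(\log n)^{C\delta^2}\to1 .$$
So the total variation distance between $\bar P$ and $P_{m_0}$ tends to zero.

Let $\mathcal A=\{|\hat h/h_{\rm M}(m_0)-1|\le\gamma(\ell_n/n)^{\rho_k(s_2)}\}$ with $\gamma=\gamma_0/3$. The function $\rho_k$ is increasing. So (A.9) shows that, on $\mathcal A$, the relative error at $m_0+u_j$ exceeds $\gamma(\ell_n/n)^{\rho_k(t_j)}$ for every $j$. Since $P_{m_0}(\mathcal A^c)+\bar P(\mathcal A)\to1$, the claim follows.

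iii) We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose a model with local parameter $t\in\mathbb R^2$ is locally asymptotically normal with information $\mathcal I$, and that $\sqrt n\{\vartheta_n(t)-\vartheta_n(0)\}\to\lambda^\top t$. Let the loss be even and nondecreasing in the absolute error. Then the local asymptotic minimax risk for estimating $\vartheta_n$ is at least the expected loss of a $N(0,\lambda^\top\mathcal I^{-1}\lambda)$ variable.

For a nonzero $\phi\in C_c^\infty(c,d)$, take $m=m_0+t_1n^{-1/2}\phi$ and $\sigma^2=\sigma_0^2(1+t_2n^{-1/2})$. This normal model is locally asymptotically normal with $\mathcal I=\operatorname{diag}(\int\phi^2/\sigma_0^2,\,1/2)$. For $\vartheta_n=\log h_{\rm M}$, Lemma 1 and (1.4) give
$$\lambda^\top t=\frac15\Big\{t_2-\frac{2t_1}{I(m_0)}\int m_0^{(4)}\phi\Big\}.$$
The supremum of $\lambda^\top\mathcal I^{-1}\lambda$ over $\phi$ is $\omega_2^2(m_0,\sigma_0)$. Finally, $\min\{ny^2,A\}-\min\{n(e^y-1)^2,A\}\to0$ uniformly in $y$, so the logarithmic error may be replaced by the relative error. ∎

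**Proof of Corollary 1.** The set $\mathcal U=\{m:I(m)>0\}$ is open and dense in $C^p[0,1]$. For integers $A$ and $N$ put
$$\mathcal F_{A,N}=\big\{m\in\mathcal U:\ P_m(|\hat h/h^*(m)-1|\le Ar_n)\ge3/4\ \text{ for all }n\ge N\big\}.$$
By Lemma 1, these countably many sets cover the set in the corollary. For each $n$, $h^*(m)$ is continuous in $m$, and $P_m$ is continuous in total variation. Hence $\mathcal F_{A,N}$ is closed in $\mathcal U$.

Suppose it has an interior point. Then it contains a set $\{m\in C^p:\|m-m_0\|_s<\delta_0\}$ with $m_0''(d)\ne0$. Here $s=p$ if $p<\infty$, and $s\ge5$ is some integer otherwise. This set contains $m_0$ and the function $m_0+u$ from the proof of Theorem 3 i), with $k=0$ and small $\delta$.

By (A.9) and $r_n=o(n^{-\rho_0(s)})$, the two events of probability at least $3/4$ are disjoint for large $n$. This contradicts the bound $1/5$ on the total variation distance. So every $\mathcal F_{A,N}$ is nowhere dense. ∎

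**Proof of Theorem 4.** Put $\lambda=\min(s-2,1)$ and $f=\mu''$, which is Hölder continuous of order $\lambda$.

*The target.* In the proof of Lemma 1, with $u=m$, write instead
$$G(x,t)=\int_0^{|t|}(|t|-y)\{f(x+y)+f(x-y)-2f(x)\}\,dy=O(|t|^{2+\lambda}).$$
A shift of the integration variable gives
$$\int_c^df(x)\{f(x+y)+f(x-y)-2f(x)\}dx=-\int_c^d\{f(x+y)-f(x)\}^2dx+O(y^{1+\lambda})=O(y^{2\lambda}).$$
The Riemann sum in $x$ now has relative error $O(n^{-\lambda})$. So (A.2) becomes $\dot B=4\kappa_2^2h^4\{I+O(h^{2\lambda}+n^{-\lambda}+N^{-1})\}$. The same sign argument yields
$$h_{\rm M}=h_{\rm A}(\sigma^2,I)\{1+O(n^{-2\lambda/5})\}.\tag{A.10}$$
For $9/4<s\le4$ we have $2\lambda/5>\rho^*$, so this remainder is negligible.

*The upper bound.* Lemma 2 c), (A.5), (A.6) and the bounds on the quadratic term in Lemma 3 remain valid with the present $g$ and $b$. Note that $g\ge n^{-1/5}$ and $\rho^*\le1/3$.

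Since $|f^2-P^2|\le C(y^{s-2}+y^{2s-4})$, the deterministic term is $I+O(b^{s-1}+g^{2s-4}+n^{-2/5})$.

In (A.6) we have $f_1=O(1)$, $f_1'=O(g^{\lambda-1})$ and $f_1''=O(g^{s-4})$. So the linear term has standard deviation $O\{n^{-1/2}(b^{-3/2}+g^{s-4})\}$. This is $O(b^{s-1}+g^{2s-4})$, because $n^{-1/2}\le g^s$.

The centred quadratic term is $O_p(n^{-1}g^{-9/2})=O_p(g^{2s-4})$, and $(\hat\sigma^2-\sigma^2)t_b=O_p(n^{-1/2})$. Thus $\hat I_b-I=O_p(n^{-\rho^*})$, and (A.10) gives the upper bound.

*The lower bound.* Take $m_0(x)=x^2$. Suppose first that $\rho^*=\rho_0(s)$, and use the perturbation $u$ of Theorem 3 i) with $k=0$. Then
$$I(m_0+u)-I(m_0)=4u'(d)+I(u)\ge4\delta b^{s-1}.$$
In view of (A.10), the same two-point argument applies.

Otherwise we use the random sign construction of Bickel and Ritov (1988). Take $N\asymp1/g$ functions $u_j=\delta g^s\phi((\cdot-z_j)/g)$ with disjoint supports in $(c,d)$. For every choice of signs and small $\delta$, the function $m_0+\sum\pm u_j$ lies in $\mathcal M_0(s,R)$, and
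$$I\Big(m_0+\sum\pm u_j\Big)-I(m_0)=N\delta^2g^{2s-3}\int(\phi'')^2\asymp n^{-\rho^*}.$$
The uniform mixture $\bar P$ over the signs satisfies
$$\int\Big(\frac{d\bar P}{dP_{m_0}}\Big)^2dP_{m_0}=\prod_j\cosh\Big\{\sigma^{-2}\sum_iu_j(x_i)^2\Big\}\le\exp(C\delta^4n^2g^{4s+1})=e^{C\delta^4}.$$
For small $\delta$, its total variation distance from $P_{m_0}$ is therefore at most $1/5$. By (A.10), each alternative has a target whose relative distance from $h_{\rm M}(m_0)$ is of order $n^{-\rho^*}$. The argument with disjoint events in Theorem 3 i) completes the proof. ∎
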